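# When Do Intermediate Observations Anchor a Deep Gaussian Process?

Claude

*Autonomous unpublished manuscript*

## Abstract

Deep Gaussian processes on directed acyclic graphs (DAG-DGPs) combine measurements taken at different nodes, often in very different numbers. Measurements at an internal node are expected to anchor that node. We prove that the exact posterior can override them. With the correct graph and likelihood, abundant downstream data can make the posterior of a directly observed node diverge, even while its own sample size grows polynomially. For squared-exponential kernels on any DAG, consistency at all nodes holds, up to a logarithmic factor, exactly when sample sizes do not increase along edges. For a first-layer Matérn-$\nu$ node with $d$ inputs and $N$ downstream observations, the sharp threshold is $N^{d/(2\nu+d)}$ direct observations. Learning its amplitude lowers the threshold to $N^{d/(2\nu+2d)}$ but does not remove it. We then show that these failures are avoidable. We determine the minimax rate over Hölder classes at every node of every DAG, for every allocation of samples, and prove that a single prior attains all of these rates through its ordinary joint posterior.

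## 1 Introduction

Simulator hierarchies, signalling networks and multi-stage processes are compositions of unknown functions along a directed acyclic graph (DAG). Some of their quantities are cheap to measure and others are expensive, so sample sizes can differ between nodes by orders of magnitude. Building on deep Gaussian processes (DGPs) [5] and their multi-fidelity versions [4], Perlino, Hamelijnck, Johansen and Damoulas [15] give each mechanism an independent Gaussian process (GP) prior and condition on all measurements jointly. A central premise of this DAG-DGP model is that intermediate measurements anchor the internal nodes. Their Theorem 2 supports the premise for two input cases under a filtering posterior, which omits downstream observations. They leave posterior contraction open.

Existing theory does not say what happens once the downstream observations are included. Minimax rates for compositions [16] and contraction rates for DGPs [1, 3, 8] concern the final output under a single sample. The sharp collapse threshold of [13] concerns the prior. The usual prior-mass argument [10] controls an error that is weighted by the sample sizes, and can give no information about a scarcely observed node.

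We show that this gap hides a real failure. An internal node can be reparametrised without changing its descendants, which is the source of compositional uncertainty [20]. The downstream likelihood is indifferent between these reparametrisations, but the prior is not. Its preference grows with the precision that the downstream data demand, and eventually outweighs the direct measurements. Harmful feedback between modules is well studied under misspecification [9, 11]. Here the graph and likelihood are correct and the truth lies in the support of the prior, as in the inconsistency examples of Diaconis and Freedman [6].

Our contributions are the following.

- **A criterion on every DAG.** For squared-exponential kernels with additive, product or ANOVA fusion, we characterise, up to a logarithmic factor, the allocations under which all nodes are anchored (Theorem 1).
- **Sharp thresholds for Matérn kernels.** We find the exact order of the number of observations needed to anchor a first-layer node, with fixed and with learned amplitude (Theorem 2). The likelihood is not tempered and the GPs are not truncated.
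- **Minimax rates at every node.** For arbitrary graphs and allocations, the optimal rate is given by a bottleneck path formula (Theorem 3).
- **An optimal joint posterior.** One prior, which does not depend on the sample sizes, attains these rates simultaneously (Theorem 4).

All proofs are in the appendices.

## 2 DAG-DGPs with Unbalanced Observations

**Setup.** Let $\mathcal G$ be a finite DAG with set of non-root nodes $\mathcal U$. Write $\mathrm{Pa}(w)$ for the parents of $w$, and $w\sqsubseteq v$ if a directed path, possibly of length zero, leads from $w$ to $v$. The roots carry the coordinates of an input $x\in[0,1]^D$. Each $w\in\mathcal U$ has a scalar module $f_w$ and a state
$$F_w(x)=f_w\big((F_p(x))_{p\in\mathrm{Pa}(w)}\big).$$
The parameter is $\theta=(f_w)_{w\in\mathcal U}$. A superscript $0$ marks the truth.

**DAG-DGP prior.** Under the prior $\Pi$, the modules are independent centred GPs, possibly with random hyperparameters. Supports refer to locally uniform convergence.

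**Intermediate observations.** Node $w$ receives $n_w$ observations
$$Y_{w,i}=F_w^0(X_{w,i})+\zeta_{w,i},$$
with uniform inputs and standard normal noise, all independent. Let $\mathcal D$ be the full dataset and $N=\max_w n_w$. Limits are taken along sequences of allocations $(n_w)$ with $N\to\infty$, with the prior and the truth held fixed. Limits of posterior probabilities are in probability under the truth.

**Anchoring.** We use the weak metric
$$\varrho(F,F')^2=\int\min\{1,|F-F'|^2\}\,dx.$$
Node $w$ is *anchored* if $\Pi(\varrho(F_w,F_w^0)>\delta\mid\mathcal D)\to0$ for every $\delta>0$. Lebesgue measure is denoted by $\mathrm{Leb}$.

**Warping a node.** Let $\chi$ be a smooth diffeomorphism of $\mathbb R$. To *warp $u$ by $\chi$* is to replace $f_u$ by $\chi\circ f_u$, while each child first applies $\chi^{-1}$ to that argument. This changes $F_u$ and no other state.

## 3 On Anchoring under the Full Posterior

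### 3.1 Squared-exponential kernels need sample sizes that decrease along the graph

Suppose that each kernel is a finite sum of squared-exponential kernels with fixed hyperparameters. Each summand acts on a subset of the parents, and every parent occurs in some summand. This covers the additive, product and ANOVA fusion rules of [15], with or without input connections.

**Theorem 1 (Anchoring criterion on any DAG).** *Assume that $n_w\to\infty$ for all $w\in\mathcal U$.*

*(i) If $n_v=O(n_u)$ for every edge $u\to v$ between non-roots, then every node is anchored, for every truth in the support of the prior.*

*(ii) Fix $\beta>0$ and any edge $u\to v$ between non-roots. There are constants $c,C>0$ and a truth in the support, with $C^\beta$ modules, such that $n_v\ge n_u(\log N)^C$ implies*
$$\Pi\big(\mathrm{Leb}\{|F_p|>\log N\}\ge c\ \text{ for some strict ancestor $p$ of $v$}\ \big|\ \mathcal D\big)\to1 .$$

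In particular, let $n_w=\lfloor n^{a_w}\rfloor$ with $a_w>0$. Then all nodes are anchored for all truths in the support **if and only if $a_u\ge a_v$ on every edge between non-roots**.

In part (ii), the posterior inflates an ancestor because this shortens the effective length-scale at $v$. The improved fit to the $n_v$ observations is worth more than the misfit at the ancestor.

### 3.2 A sharp threshold for Matérn kernels

Theorem 1(ii) uses a truth that is rougher than the prior. The next result shows that smooth truths and learned hyperparameters do not prevent the failure. The exponent $\kappa$ below is specified in the theorem.

**Assumption 1.**

(a) The parents of $u$ are the roots $x_1,\dots,x_d$, and $x_1$ has no other child.

(b) The prior at $u$ is $F_u=\tau W$, where $W$ is a Matérn process of smoothness $\nu>2$, independent of the amplitude $\tau>0$. Its length-scales are fixed, or random within a compact subset of $(0,\infty)$.

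(c) The true modules are $C^\infty$. Some node $v\ne u$ has $n_v=N$, and $F_v^0$ depends on $x_1$.

(d) The other modules have arbitrary independent priors, subject to a prior-mass condition. For some $q>0$ with $q/(2+q)<\kappa$,
$$-\log\Pi\Big(\sup_{\mathcal K}|f_w-g|\le\epsilon\Big)=O(\epsilon^{-q})$$
for every compact $\mathcal K$ and every $g$ obtained from $f_w^0$ by warping $u$.

Condition (d) says that $u$ is the hardest module to learn. A Matérn-$\nu_w$ module satisfies the bound with $q=|\mathrm{Pa}(w)|/\nu_w$ [22]. A squared-exponential module with the length-scale prior of [21] satisfies it for every $q>0$. For example, the ordinary two-layer DGP $x\to u\to v$, with $d\ge2$ and the same Matérn smoothness in both layers, satisfies (d) for both values of $\kappa$ below.

**Theorem 2 (Sharp anchoring threshold).** *Suppose that Assumption 1 holds.*

*(i) Let $\tau$ be fixed and $\kappa=d/(2\nu+d)$. If $n_u/N^\kappa\to\infty$, then $u$ is anchored. If $n_u/N^\kappa\to0$, there is $c>0$ such that*
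$$\Pi\big(\mathrm{Leb}\{|F_u|>R\}\ge c\ \big|\ \mathcal D\big)\to1\qquad\text{for every }R<\infty .$$

*(ii) Let $\tau$ be random with $\Pi(t\le\tau\le2t)\ge e^{-C/t^2}$ for small $t$, and let $\kappa=d/(2\nu+2d)$. If $n_u/N^\kappa\to\infty$, then $u$ is anchored. Now warp the truth at $u$ by*
$$\chi_\omega(z)=z+\frac{\sin(\omega z)}{2\omega},$$
*where $\omega$ is any sufficiently large constant. If $n_u/N^\kappa\to0$, then under this truth some fixed $\varrho$-neighbourhood of the true state at $u$ has posterior probability tending to zero.*

Part (i) holds for every truth satisfying the assumption. Part (ii) covers gamma, log-normal and half-Cauchy priors on $\tau$, and inverse-gamma priors on $\tau^2$. The warped truths are smooth and approach the original truth uniformly as $\omega\to\infty$. With nine inputs and Matérn-$5/2$ kernels, the two thresholds are $N^{9/14}$ and $N^{9/23}$.

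The reason is that the fine-scale fluctuations of $W$ reach $v$, where they must be suppressed to fit a smooth truth. Enlarging $F_u$ lets the children attenuate these fluctuations. The corresponding preference for small amplitudes in a single GP is known [19]. Our main technical step, Proposition 1, shows that no downstream function, however irregular, can hide the fluctuations while $W$ stays bounded.

## 4 Optimal Rates at Every Node

### 4.1 Effect of the DAG topology

Let $\Theta$ be the set of parameters for which each $f_w:[-1,1]^{|\mathrm{Pa}(w)|}\to[-1,1]$ lies in a closed Hölder ball of smoothness $\beta_w\ge1$. The radii are fixed and large enough to admit the coordinate maps.

Let $t_w$ be the largest number of vertex-disjoint directed paths from the roots to $\mathrm{Pa}(w)$. For non-roots $w\sqsubseteq v$, define the *bottleneck sample size*
$$n_{w\to v}=\min_{\text{paths from $w$ to $v$}}\ \ \max_{s\text{ on the path}}n_s,$$
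where paths include their endpoints. Equivalently, it is the largest $n$ such that the nodes with at least $n$ observations meet every path from $w$ to $v$. Put
$$\varepsilon_v=\max_{w\in\mathcal U,\ w\sqsubseteq v}\ (1+n_{w\to v})^{-\beta_w/(2\beta_w+t_w)}.$$

**Theorem 3 (Bottleneck paths determine the minimax rate).** *For every DAG and every $v\in\mathcal U$, uniformly over all allocations, including those with unobserved nodes,*
$$\inf_{\hat F_v}\ \sup_{\theta\in\Theta}\ \mathbb E_\theta\|\hat F_v-F_v\|_2^2\asymp\varepsilon_v^2 .$$

Abundant measurements remove the difficulty of an upstream module only if they intercept every route from that module to $v$. Also, $\varepsilon_v\to0$ as soon as $n_v\to\infty$, whatever the other sample sizes are.

### 4.2 One prior for all allocations

The estimator behind Theorem 3 visits the nodes in decreasing order of sample size and never revises an earlier estimate. One might suspect that such a departure from joint conditioning is necessary. It is not.

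**Theorem 4 (A simultaneously optimal posterior).** *There are a prior $\Pi^\star$ on $\Theta$ and constants $c,C>0$ such that, for every allocation and every $v\in\mathcal U$,*
$$\sup_{\theta^0\in\Theta}\mathbb E_{\theta^0}\,\Pi^\star\big(\|F_v-F_v^0\|_2>C\varepsilon_v\ \big|\ \mathcal D\big)\le C(1+N)^{|\mathcal U|+1}\exp(-n_v^{c}).$$

The joint posterior therefore contracts at the exact minimax rate at every node with $n_v\ge(\log N)^{2/c}$. The proof adapts the fixed-point idea behind Levin's neutral measures [14] and is not constructive.

## 5 Discussion

### 5.1 Consequences for DAG-DGP modelling

The direction of the imbalance matters. Multi-fidelity designs such as the heavy-ion study of [15] have more data upstream than downstream, and Theorem 1(i) supports joint inference in that regime. Designs with cheap outputs and expensive internal measurements have the opposite imbalance, and their internal posteriors can be wrong. Theorems 1 and 2 concern the exact posterior, so more accurate approximate inference does not address the problem. Theorems 3 and 4 locate its cause in the choice of prior.

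### 5.2 Open challenges and future directions

We have assumed scalar nodes, independent uniform designs and known noise variance. Theorem 1 fixes the hyperparameters. Theorem 2 requires a first-layer node with an input of its own and a given $\nu>2$. Thresholds for deeper Matérn nodes, and for squared-exponential nodes with unrestricted learned length-scales, remain open. We also do not know whether the prior in Theorem 4 can be made explicit, or can have independent modules.

## Appendix A. Preliminaries and standing notation

Constants $c,C$ may change from line to line. Let $\Lambda(\theta)$ be the likelihood ratio against the truth and $Z=\int\Lambda\,d\Pi$, so that $\Pi(A\mid\mathcal D)=Z^{-1}\int_A\Lambda\,d\Pi$. We compare numerator and denominator as in [17]. The use of small prior mass to exclude a neighbourhood of the truth follows [2].

We need two standard facts [10, Ch. 11] about a centred GP $W$ on a compact set, with reproducing kernel Hilbert space (RKHS) $\mathbb H$. First, for $g\in\mathbb H$,
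$$\mathbb P(\|W-g\|_\infty\le\epsilon)\ge e^{-\|g\|_{\mathbb H}^2/2}\,\mathbb P(\|W\|_\infty\le\epsilon).\tag{1}$$
Second, if $\mathbb P(\|W\|_\infty\le M_0)\ge1/2$, Borell's inequality gives
$$\mathbb P\big(\|W-g\|_\infty>M_0\text{ for all $g$ with }\|g\|_{\mathbb H}\le t\big)\le e^{-t^2/2}.\tag{2}$$

**Lemma 1 (Evidence and tests).** *The following hold for any prior.*

*(a) If $\sum_wn_w\|F_w-F_w^0\|_2^2\le t$ on a set $B$, then $-\log Z\le-\log\Pi(B)+O_P(1+t)$, uniformly in $\Pi$ and $B$. If the hypothesis holds with supremum norms and $t\to\infty$, then $-\log Z\le-\log\Pi(B)+t$ with probability tending to one.*

*(b) If tests $\phi$ satisfy $\mathbb E_0\phi\to0$, then $\int_A\Lambda\,d\Pi=O_P\big(\int_A\mathbb E_\theta(1-\phi)\,d\Pi\big)$.*

*(c) The data at $w$ yield a test of the truth against $\{\varrho(F_w,F_w^0)\ge\delta\}$ with both error probabilities at most $\exp(-cn_w\delta^4)$.*

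*Consequently, $w$ is anchored if $n_w\to\infty$ and $-\log Z\le o_P(n_w)$.*

*Proof.* (a) Put $\Delta_{w,i}=(F_w-F_w^0)(X_{w,i})$, and let a bar denote the average over $\Pi(\cdot\mid B)$. By Jensen's inequality,
$$\log Z\ge\log\Pi(B)+\sum\zeta_{w,i}\overline{\Delta_{w,i}}-\tfrac12\sum\overline{\Delta_{w,i}^2}.$$
The first sum is centred with variance at most $t$. The second has mean at most $t$, and is surely at most $t$ under the supremum-norm hypothesis.

(b) Apply Markov's inequality to $(1-\phi)\int_A\Lambda\,d\Pi$.

(c) The variable $\exp\{-(Y_{w,i}-F_w^0(X_{w,i}))^2/2\}$ lies in $[0,1]$. Its mean is $2^{-1/2}$ under the truth, while under $\theta$ it is
$$2^{-1/2}\int e^{-(F_w-F_w^0)^2/4}\,dx\le2^{-1/2}\big(1-\varrho(F_w,F_w^0)^2/5\big).$$
Threshold the sample mean and apply Hoeffding's inequality. ∎

## Appendix B. Squared-exponential kernels

### B.1 Proof of Theorem 1(i)

The hypothesis gives $n_w\asymp\max_{v\sqsupseteq w}n_v$. Sort the non-roots by decreasing value of this maximum, breaking ties topologically. The result is a topological order, which we may take to be fixed by passing to subsequences. Label the nodes $1,2,\dots$ in this order, so that $n_k=O(n_j)$ for $j<k$.

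Let $\Pi_k$ be the posterior given the data at the first $k$ nodes. We show by induction that, for each $\delta>0$, there is $c>0$ such that with probability tending to one
$$\Pi_k\big(\varrho(F_j,F_j^0)>\delta\big)\le e^{-cn_j}\qquad\text{for all }j\le k.\tag{3}$$

Under $\Pi_{k-1}$, the module $f_k$ has its prior law and is independent of its parents' states. Fix $\eta>0$. Let $E$ be the event that $|f_k-f_k^0|\le\eta$ on a compact neighbourhood of the true parent values. It has a fixed probability $\pi_\eta>0$.

On $E$, uniform continuity gives $|F_k-F_k^0|\le2\eta$ at every $x$ where all parents are sufficiently close to their true values. By the induction hypothesis, the remaining set of $x$ has $\Pi_{k-1}$-expected measure $o_P(1)$. Since $f_k(z)$ has bounded variance,
$$\mathbb E_{\Pi_{k-1}}\big[\|F_k-F_k^0\|_2^2\mid E\big]\le4\eta^2+\pi_\eta^{-1}o_P(1).$$
Hence $\Pi_{k-1}(\|F_k-F_k^0\|_2^2\le10\eta^2)\ge\pi_\eta/2$ with probability tending to one.

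Apply Lemma 1 to the data at node $k$, with $\Pi_{k-1}$ as the prior. As $\eta$ is arbitrary, part (a) shows that the normalising constant is at least $e^{-o_P(n_k)}$. Parts (b) and (c) give (3) for $j=k$. Part (b) with $\phi=0$ preserves (3) for $j<k$, because $n_k=O(n_j)$. ∎

### B.2 Two approximation lemmas

**Lemma 2.** *Let $W$ be a centred GP on $\mathbb R^k$ with a fixed squared-exponential kernel, and let $N$ be large.*

*(a) Outside an event of probability $e^{-N}$, the following holds on $[-2\log N,2\log N]^k$. The function $W$ has Lipschitz constant at most $e^{C\log^2N}$, and for each fixed $C'$ it is within $e^{-C'\log^2N}$ of a polynomial of degree $O(\log^2N)$.*

*(b) Let $a\ge\log N$ and let $p$ be continuous with $|p(z)|\le Ca(1+|z|)$. Let $\bar p$ be its convolution with the kernel, normalised to a probability density. Then*
$$\mathbb P\Big(\sup_{[-2a,2a]^k}|W-\bar p|\le N^{-2}\Big)\ge\exp(-a^C).$$

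*Proof.* After rescaling,
$$W(z)=e^{-z\cdot z/2}\sum_\alpha\xi_\alpha z^\alpha/\sqrt{\alpha!}$$
with independent standard normal $\xi_\alpha$.

(a) Outside an event of probability $e^{-N}$, we have $|\xi_\alpha|\le N(1+|\alpha|)$ for all $\alpha$. Then $W$ is entire and $|W(z)|\le CNe^{C|z|^2}$ on $\mathbb C^k$. Cauchy's estimates give the Lipschitz bound. They also bound the Taylor remainder of degree $J$ on the box by $2^{-J}e^{C\log^2N}$.

(b) The convolution of $p\mathbf 1_{[-3a,3a]^k}$ with the normalised kernel is a mixture of kernel sections, so its RKHS norm is at most $a^C$. On $[-2a,2a]^k$ it differs from $\bar p$ by at most $a^Ce^{-ca^2}=o(N^{-2})$. By (1), it remains to bound a centred small-ball probability.

On this box, the terms of the series with $|\alpha|>Ca^2$ have a sum whose expected supremum is at most $e^{-a^2}$. The other $O(a^{2k})$ basis functions are bounded by one. Requiring each of their coefficients to be at most $cN^{-2}a^{-2k}$ in absolute value has probability at least $\exp(-a^C)$. ∎

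**Lemma 3.** *Let $\beta>1$ be a non-integer. There are a periodic $g\in C^\beta(\mathbb R)$ and $c_0>0$ such that every polynomial $P$ of degree at most $J$, where $J\ge1$, satisfies*
$$\mathrm{Leb}\{t\in[0,1]:|P(t)-g(t)|\ge c_0J^{-\beta}\}\ge c_0 .$$

*Proof.* Let $k=\lceil\beta\rceil$ and $g(t)=\sum_{i\ge1}b^{-\beta i}\cos(2\pi b^it)$, with $b$ a large even integer. Take the smallest $j$ with $b^j\ge2(J+k)$. Let $\nabla$ be the forward difference with step $b^{-j}/2$.

The operator $\nabla^k$ annihilates the terms $i>j$ and multiplies the term $i=j$ by $(-2)^k$. For large $b$, the terms $i<j$ contribute at most
$$\sum_{i<j}b^{-\beta i}(\pi b^{i-j})^k\le2^{k-2}b^{-\beta j}.$$
So in each period of length $b^{-j}$, we have $\nabla^kg\ge2^{k-2}b^{-\beta j}$ on one third and $\nabla^kg\le-2^{k-2}b^{-\beta j}$ on another third.

The polynomial $\nabla^kP$ changes sign in at most $J$ periods. Discard these and the last $k$ periods of $[0,1]$. Then $|\nabla^k(P-g)|\ge2^{k-2}b^{-\beta j}$ on a set of measure at least $1/6$. At each point of this set, one of the $k+1$ values entering the difference has $|P-g|\ge b^{-\beta j}/4$. This last inequality therefore holds on measure at least $1/(6(k+1))$. Since $b^j\asymp J$, the claim follows. ∎

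### B.3 Proof of Theorem 1(ii)

We may increase $\beta$ so that Lemma 3 applies. Choose a path from a root, say $x_1$, to $u$. Under the truth, each node on this path copies its predecessor, $F_v^0=g(F_u^0)=g(x_1)$, and all other modules vanish. Every module is a continuous function of at most one parent, so this truth lies in the support.

*Bounded ancestors cannot fit the data at $v$.* Let $\Omega$ be the set of $x$ at which every strict ancestor of $v$ has absolute value at most $\log N$. Put $A=\{\mathrm{Leb}(\Omega^c)\le c_0/2\}$. It suffices to show that $\Pi(A\mid\mathcal D)\to0$.

Apply Lemma 2(a) to every kernel summand, with $C'$ large, and compose the polynomials in topological order. Outside a prior event of probability $Ce^{-N}$, the state $F_v$ is within $1/N$ on $\Omega$ of a polynomial of degree at most $(\log N)^C$.

Apply Lemma 3 on each line in the $x_1$ direction. On $A$, outside the exceptional event, this gives $\varrho(F_v,F_v^0)\ge(\log N)^{-C}$. By Lemma 1(b,c), there is $C_1\ge1$ such that, provided $n_v/(\log N)^{C_1}\to\infty$,
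$$\int_A\Lambda\,d\Pi=O_P\big(\exp\{-n_v/(\log N)^{C_1}\}\big).\tag{4}$$

*An inflated parent can.* Let $a=(\log N)^{C_1}$ and warp $u$ by $z\mapsto az$. All the resulting modules are linear except the one at $v$, which is $g(\cdot/a)$. Gaussian convolution preserves linear functions and changes $g(\cdot/a)$ by $O(1/a)$.

At each node, apply Lemma 2(b) to one summand containing the relevant parent. Apply it with $p=0$ to all other summands. This gives a set $B$ with $\Pi(B)\ge\exp(-a^C)$ on which, uniformly in $x$,
$$F_u=ax_1+O(aN^{-2}),\qquad F_v=F_v^0+O(1/a),\qquad F_w=F_w^0+O(N^{-2})\quad(w\ne u,v).$$
Lemma 1(a) yields
$$-\log Z\le a^C+O_P(n_ua^2+n_va^{-2}).$$
If $n_v/n_u$ exceeds a sufficiently large power of $\log N$, the right side is $O_P(n_v/a^2)$. The exponent in (4) is $n_v/a$, so $\Pi(A\mid\mathcal D)\to0$. ∎

## Appendix C. Matérn kernels

### C.1 Local structure of the prior

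Put $\gamma=d/(2\nu+d)$. Given its length-scales, $W$ has spectral density comparable to $(1+|\lambda|^2)^{-\nu-d/2}$. All constants below depend on the length-scales only through this comparison, so we condition on them.

The paths of $W$ are $C^2$. On the unit cube, its RKHS is the Sobolev space $H^{\nu+d/2}\subset C^2$, with an equivalent norm. By [22] and (1), for $g\in\mathbb H$ and $\epsilon\le1$,
$$-\log\mathbb P(\|W-g\|_\infty\le\epsilon)\le C\epsilon^{-d/\nu}+\tfrac12\|g\|_{\mathbb H}^2.\tag{5}$$

Partition a fixed cube $Q\subset[0,1]^d$ into $K$ congruent cells of side $h$. Let
$$\psi(y)=c\prod_{i=1}^d e^{-1/(y_i(1-y_i))}\quad\text{on }(0,1)^d,$$
extended by zero, and let $\psi_I$ be its rescaling to the cell $I$. Choose $c$ so small that $\psi\le1/2$, $|\partial_1\psi|\le1/2$, and
$$\Big\|h^\nu\sum_I\xi_I\psi_I\Big\|_{\mathbb H}^2\le\sum_I\xi_I^2\qquad\text{for all real }(\xi_I).$$
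The last bound can be met uniformly in $h$. For integer $k$, disjointness of the supports bounds the squared $H^k$ norm by $Ch^{2\nu+d-2k}\sum\xi_I^2$, and one interpolates to $k=\nu+d/2$.

It follows that the covariance of $W$ dominates that of the bump sum with standard normal coefficients. Hence we may write
$$W=\widetilde W+h^\nu\sum_I\xi_I\psi_I,\tag{6}$$
where the $\xi_I$ are independent standard normals, independent of $\widetilde W$.

Let $s_I=\inf_I|\partial_1W|$. Call $I$ *regular* if
$$s_I\ge h^{\nu-1}+\sqrt d\,h\sup_I|\nabla\partial_1W|,$$
where $\nabla$ now denotes the gradient. On a regular cell, $\partial_1W$ has constant sign, $|\partial_1W|\le2s_I$ and $|\partial_1^2W|\le s_I/h$.

**Lemma 4 (Most cells are regular).** *There are an integer $\ell$ and $c>0$ with the following property. If $K$ is large and $K^{1/d}$ is a multiple of $\ell$, then with probability at least $1-e^{-cK}$ at most $K/10$ cells are irregular.*

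*Proof.* Begin with a partition into $K_0$ coarse cells of side $h_0$, with corners $z_j$. For $y\in[0,1]^d$, put
$$w_j(y)=h_0^{-\nu}W(z_j+h_0y),\qquad q_j=\partial_1w_j.$$
Let $E_j$ be the $C^2$ distance from $w_j$ to the polynomials of degree at most $\lceil\nu+d/2\rceil$.

*Step 1: most $E_j$ are bounded.* The spectral density of $w_j$ is at most $C|\lambda|^{-2\nu-d}$. Its part with $|\lambda|>1$ has bounded expected squared $C^2$ norm, since $\nu>2$. For its part with $|\lambda|\le1$, every derivative of order greater than $\nu$ has bounded variance. Sobolev embedding and Taylor's theorem then give $\mathbb EE_j^2\le C$.

If $W$ is replaced by $g\in\mathbb H$, the rescaling preserves the Sobolev seminorm of order $\nu+d/2$. The Bramble–Hilbert lemma and Sobolev embedding on each cell give $\sum_jE_j^2\le C\|g\|_{\mathbb H}^2$. Gaussian concentration for the seminorm $(\sum_jE_j^2)^{1/2}$ now yields $\sum_jE_j^2\le CK_0$ with probability at least $1-e^{-K_0}$. On this event, all but a fraction $1/40$ of the coarse cells have $E_j\le E_*$, for a constant $E_*\ge1$.

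*Step 2: the $q_j$ are rarely small.* Apply (6) to the coarse partition. Given $\widetilde W$, the variables $\mathrm{Leb}\{|q_j|<\eta\}$ are independent and lie in $[0,1]$. Their means are at most $\int\min\{1,\eta/|\partial_1\psi|\}$, which is below $1/40$ for small $\eta$. By Hoeffding's inequality, their average is at most $2/40$ with probability at least $1-e^{-cK_0}$.

*Step 3: a relative bound.* By compactness, there is $\vartheta\in(0,1)$ such that every polynomial of the above degree satisfies $\mathrm{Leb}\{|P|<\vartheta\|P\|_{C^1}\}\le1/40$. If $E_j\le E_*$, then $q_j$ is within $E_*$ in $C^1$ of such a polynomial $P$. There are two cases.

- If $\|P\|_{C^1}\ge2E_*/\vartheta$, then $|q_j|\ge(\vartheta/4)(1+\|q_j\|_{C^1})$ outside the sublevel set of $P$.
- Otherwise $\|q_j\|_{C^1}$ is bounded, and the same inequality holds with another constant wherever $|q_j|\ge\eta$.

So, for a constant $\eta'>0$, the inequality $|q_j|\ge\eta'(1+\|q_j\|_{C^1})$ holds on at least nine tenths of $Q$.

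Finally, divide each coarse cell into $\ell^d$ cells, with $\ell\ge2\sqrt d/\eta'$. If a cell contains a point where the inequality holds, then it holds throughout that cell with $\eta'/2$. Undoing the rescaling, with $h=h_0/\ell$, shows that the cell is regular. ∎

### C.2 The cost of a bounded range

**Proposition 1.** *There are $c,\delta_0>0$, depending only on $F_v^0$ and the law of $W$, with the following property. Let $r=r_N\ge1$ satisfy $K_N:=(N/r^2)^\gamma\to\infty$, and put*
$$A_r=\big\{\mathrm{Leb}\{|W|>r\}\le\delta_0\big\}.$$
*There are tests $\phi$, based on the data at $v$, such that $\mathbb E_0\phi\to0$ and, for large $N$,*
$$\mathbb E_W\big[\mathbf 1_{A_r}\,\mathbb E_\theta(1-\phi)\big]\le e^{-cK_N},$$
*uniformly over all fixed values of $\tau$ and of the other modules.*

*Proof. Step 1: reduction.* Choose a closed box $Q\times Q'\subset[0,1]^d\times[0,1]^{D-d}$, with $Q$ a cube, on which $\partial_1F_v^0\ne0$. The factor $Q'$ is absent if $D=d$. Let $\Phi$ be the standard normal distribution function. For $x\in Q$, put
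$$H(x)=\int_{Q'}\Phi\big(F_v(x,y)/\sqrt2\big)\,dy,$$
and define $H_0$ in the same way from the truth. Then $H_0$ is smooth, and $\partial_1H_0$ has constant sign and is bounded away from zero on $Q$.

Write $x=(t,x')$ with $t=x_1$. Since $x_1$ feeds only $u$,
$$H(x)=G(W(x),x')$$
for a fixed measurable $G$ with values in $[0,1]$. We use no other property of $G$.

Partition $Q$ as in Lemma 4 into $K\sim c_*K_N$ cells of side $h$. The constant $c_*$ will be chosen last. Write $\langle\cdot\rangle_I$ for the average over $I$, and set
$$c_1=\tfrac12\inf_Q|\partial_1H_0|\int\psi,\qquad\eta_1=\tfrac14\min\{c_1,1\},\qquad\delta_0=\mathrm{Leb}(Q)/40.$$

*Step 2: two tests.* We have $\int_Q|H-H_0|\le\varrho(F_v,F_v^0)$. Lemma 1(c) therefore gives a test against all parameters that violate
$$\int_Q|H-H_0|\le\eta_1h\,\mathrm{Leb}(Q)/10.\tag{7}$$
Its errors are at most $e^{-cNh^4}$. This is eventually below $e^{-K}$, because $N\ge K_N^{1+2\nu/d}$ and $\nu>2$.

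Next, the statistic
$$\hat m_I=\frac1N\sum_i\Phi(Y_{v,i})\mathbf 1\{X_{v,i}\in I\times Q'\}$$
has mean $\int_IH$. Under any parameter, $\sum_I|\hat m_I-\int_IH|$ has mean at most $\sqrt{K/N}$, and changing one observation changes it by at most $2/N$. By the bounded differences inequality, it exceeds $2\sqrt{K/N}$ with probability at most $e^{-K/2}$.

Reject when $\sum_I|\hat m_I-\int_IH_0|>2\sqrt{K/N}$. This test has errors at most $e^{-K/2}$ against all parameters that violate
$$\sum_I\Big|\int_I(H-H_0)\Big|\le4\sqrt{K/N}.\tag{8}$$

Let $\phi$ be the maximum of the two tests. It remains to bound the probability of the event $\mathcal E$ on which $A_r$, (7), (8) and the conclusion of Lemma 4 all hold.

*Step 3: on $\mathcal E$, half of the cells are admissible.* Call $I$ *admissible* if it is regular and
$$\langle|H-H_0|\rangle_I\le\eta_1h,\qquad|\langle H-H_0\rangle_I|\le\frac{40\sqrt{K/N}}{\mathrm{Leb}(Q)},\qquad s_I\le C_2r,\tag{9}$$
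where $C_2$ is chosen below.

Discard the irregular cells, those failing the first condition in (9), those failing the second, and those on more than a quarter of which $|W|>r$. On $\mathcal E$, each of these four groups has at most $K/10$ cells.

On at least half of each remaining cell, both $|W|\le r$ and $|H-H_0|\le h$. At such a point, $W(x)$ belongs to
$$S_I(x')=\big\{z\in[-r,r]:\ |G(z,x')-H_0(t_I,x')|\le(1+\|\partial_1H_0\|_\infty)h\big\},$$
where $t_I$ is the left endpoint of the cell in the first coordinate. Since $W$ is monotone in $t$ with slope at least $s_I$ in absolute value,
$$\int\mathrm{Leb}(S_I(x'))\,dx'\ge s_Ih^d/2,$$
the integral being over the face of $I$.

For fixed $x'$, the values $H_0(t_I,x')$ along the column of cells are $ch$-separated. The sets $S_I(x')\subset[-r,r]$ therefore have bounded overlap. Summing gives $\sum s_Ih^d\le Cr$ over the remaining cells. For a large constant $C_2$, at most $K/10$ of them have $s_I>C_2r$. Hence at least $K/2$ cells are admissible.

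*Step 4: a cell is rarely admissible.* Condition on $\widetilde W$ in (6). Whether $I$ is admissible then depends only on $\xi_I$. Let $\xi$ and $\xi+\Delta$ be two admissible values with $|\Delta|\le1$. Write $W,H,s_I$ for the quantities at $\xi$, and $W^+,H^+$ for those at $\xi+\Delta$.

On each segment of $I$ in the $t$ direction, $W$ and $W^+$ have the same endpoint values. Their $t$-derivatives differ by at most $|\Delta|h^{\nu-1}/2\le s_I/2$. So $W^+=W\circ T$ for an increasing $C^1$ diffeomorphism $T$ of the segment. Consequently $H^+=H\circ T$, whatever $G$ is.

By the mean value theorem, $T(t)-t$ has one sign throughout $I$, and
$$\frac{|\Delta|h^\nu\psi_I}{2s_I}\le|T(t)-t|\le\frac{|\Delta|h^\nu\psi_I}{s_I}.$$
Using $|\partial_1^2W|\le s_I/h$, we also obtain
$$\Big|\frac1{T'(t)}-1\Big|=\frac{|\partial_1W(T(t))-\partial_1W^+(t)|}{|\partial_1W^+(t)|}\le\frac{2|\Delta|h^{\nu-1}}{s_I}.$$

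A change of variables gives
$$\langle H^+-H\rangle_I=\langle H_0\circ T-H_0\rangle_I+\big\langle(H-H_0)\,((T^{-1})'-1)\big\rangle_I.$$
The first term has absolute value at least $c_1|\Delta|h^\nu/s_I$. By the first condition in (9), the second has absolute value at most $2\eta_1|\Delta|h^\nu/s_I$, which is at most half as large. The other two conditions in (9) now force
$$|\Delta|\le Cr\,h^{-\nu}\sqrt{K/N}\le C'(K/K_N)^{1/(2\gamma)}.$$

Thus the admissible values in any unit interval form a set of diameter at most $Cc_*^{1/(2\gamma)}$. Summing the Gaussian density over unit intervals, each cell is admissible with conditional probability at most $p=Cc_*^{1/(2\gamma)}$. The constant $C$ does not depend on $c_*$, $G$ or $\widetilde W$.

The cells are conditionally independent. Therefore $\mathbb P(\mathcal E)\le2^Kp^{K/2}\le e^{-K}$ once $c_*$ is small. Adding the errors of the tests and the exceptional probability in Lemma 4 completes the proof. ∎

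### C.3 Proof of Theorem 2

*Part (i).* Here $\kappa=\gamma$. Fix $a\ge1$ and define $\epsilon$ by
$$N\epsilon^2=(a\epsilon)^{-d/\nu}=(N/a^2)^\gamma.$$
Warp the truth at $u$ by $z\mapsto az$. Let $B$ require that $\|F_u-aF_u^0\|_\infty\le a\epsilon$, and that every other module is within $\epsilon$ of its warped version on a sufficiently large compact set.

On $B$ we have $\|F_w-F_w^0\|_\infty\le C\epsilon$ for all $w\ne u$, with $C$ independent of $a$. Assumption 1(d) gives $\epsilon^{-q}=o(N^\gamma)$. By (5) and Lemma 1(a), with probability tending to one,
$$-\log Z\le C(N/a^2)^\gamma+Cn_u(a-1+a\epsilon)^2+o(N^\gamma).$$

Taking $a=1$ gives $-\log Z\le O_P(N^\gamma)$. By Lemma 1, $u$ is anchored if $n_u/N^\gamma\to\infty$.

If $n_u/N^\gamma\to0$, then $a$ may be taken arbitrarily large, so $-\log Z\le o_P(N^\gamma)$. On the other hand, Proposition 1 with $r=\max\{1,R/\tau\}$ and Lemma 1(b) give
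$$\int_{A_r}\Lambda\,d\Pi=O_P\big(e^{-c(N/r^2)^\gamma}\big).$$
Hence $\Pi(A_r\mid\mathcal D)\to0$, which is the claim with $c=\delta_0$.

*Part (ii).* Here $\kappa=\gamma/(1+\gamma)$. Put $\tau_N=N^{-\kappa/2}$ and $\epsilon=N^{(\kappa-1)/2}$, so that
$$N\epsilon^2=\tau_N^{-2}=(\epsilon/\tau_N)^{-d/\nu}=(N\tau_N^2)^\gamma=N^\kappa.$$
Let $B$ require that $\tau\in[\tau_N,2\tau_N]$, and that every module is within $\epsilon$ of the original truth on the relevant compact set. By (5) and the assumptions on the prior, $-\log\Pi(B)\le CN^\kappa$. Lemma 1 then shows that $u$ is anchored if $n_u/N^\kappa\to\infty$.

Now let the data come from the truth warped by $\chi_\omega$, with $\omega\ge1$, and let $n_u=o(N^\kappa)$. The warp changes only the state at $u$, and by at most $1/2$. Using the same set $B$, we get
$$Z\ge e^{-C_0N^\kappa}\tag{10}$$
with probability tending to one, where $C_0$ does not depend on $\omega$.

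Let $A=\{\varrho(F_u,\chi_\omega\circ F_u^0)\le\delta\}$ with $\delta^2\le\delta_0$, and let $R=\|F_u^0\|_\infty+2$. On $A$ we have $|F_u|\le R$ outside a set of measure $\delta_0$. We split $A$ according to the amplitude.

*Large amplitudes.* The set $A\cap\{\tau\ge M\tau_N\}$ lies in $A_r$ with $r=R/(M\tau_N)$. By Proposition 1, it contributes
$$O_P\big(\exp\{-c(M/R)^{2\gamma}N^\kappa\}\big)$$
to the numerator. Choose $M$, independently of $\omega$, so that $c(M/R)^{2\gamma}\ge C_0+1$.

*Small amplitudes.* Apply (2) with $t^2=2(C_0+1)N^\kappa$. Outside a prior event of probability $e^{-(C_0+1)N^\kappa}$, if $\tau<M\tau_N$ then $F_u$ is uniformly within $o(1)$ of a fixed ball of $C^2$. This ball does not depend on $\omega$. By the Arzelà–Ascoli theorem, all functions in its $\varrho$-closure have gradients with a common Lipschitz bound. However,
$$\partial_1^2(\chi_\omega\circ F_u^0)=-\tfrac\omega2\sin(\omega F_u^0)\,(\partial_1F_u^0)^2+O(1).$$
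Since $\partial_1F_u^0\not\equiv0$, the supremum norm of this function tends to infinity with $\omega$. For large $\omega$, the warped state is therefore at positive $\varrho$-distance from the ball. Choose $\delta$ below half of that distance. Then $A\cap\{\tau<M\tau_N\}$ eventually lies in the exceptional event.

Lemma 1(b) now gives $\int_A\Lambda\,d\Pi=O_P(e^{-(C_0+1)N^\kappa})$. By (10), $\Pi(A\mid\mathcal D)\to0$. ∎

## Appendix D. Minimax rates and the optimal prior

### D.1 Lower bound in Theorem 3

Fix a non-root $w\sqsubseteq v$. Choose $t_w$ vertex-disjoint paths from roots to parents of $w$, and let each non-root on them copy its predecessor. Let $f_w$ be an unknown Hölder function $g$ of these $t_w$ parents. Choose a path from $w$ to $v$ attaining $n_{w\to v}$, and let each later node on it copy its predecessor. Set all other modules to zero.

In this submodel, $F_v$ is $g$ evaluated at $t_w$ distinct input coordinates. Only the observations on the chosen path from $w$ to $v$ depend on $g$. They form an ordinary regression sample of size at most $|\mathcal U|\,n_{w\to v}$.

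The minimax squared $L^2$ risk for a $\beta$-Hölder ball in dimension $t$, with $n$ observations, is at least $c(1+n)^{-2\beta/(2\beta+t)}$ [18]. Maximising over $w$ proves the lower bound. ∎

### D.2 Entropy given the better-observed nodes

Fix $v$. Let $\mathcal B$ consist of the non-roots that reach $v$ along a path on which all sample sizes are at most $n_v$. Let $\mathcal S$ consist of the non-root parents of $\mathcal B$ that lie outside $\mathcal B$. Then
$$n_{w\to v}=n_v\quad(w\in\mathcal B),\qquad n_s>n_v\ \text{ and }\ \varepsilon_s\le\varepsilon_v\quad(s\in\mathcal S).\tag{11}$$
For the last inequality, extend any path ending at $s$ through $\mathcal B$ to $v$. This does not increase its largest sample size, so $n_{w\to v}\le n_{w\to s}$ for every $w\sqsubseteq s$.

**Lemma 5.** *Let $\Theta'\subset\Theta$ be such that each $F_s$, $s\in\mathcal S$, has $L^2$ diameter at most $\epsilon$ over $\Theta'$. Then $\{F_v:\theta\in\Theta'\}$ has a $C\epsilon$-net in $L^2$ of log-cardinality at most $C\sum_{w\in\mathcal B}\epsilon^{-t_w/\beta_w}$.*

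*Proof.* We may assume $\epsilon\le1$. By Menger's theorem, some set of $t_w$ vertices meets every path from a root to $\mathrm{Pa}(w)$. For any fixed parameter, the parent values of $w$ are a Lipschitz function of the states of these vertices. They therefore lie in a set $\Gamma$ that is a uniformly Lipschitz image of $[-1,1]^{t_w}$.

We first cover the Hölder ball in the supremum norm on $\Gamma$, following [12]. Take a grid of mesh $\delta=\epsilon^{1/\beta_w}$ in $[-1,1]^{t_w}$, ordered so that consecutive points are adjacent. At each image point, record $\partial^\alpha f_w$ to precision $\delta^{\beta_w-|\alpha|}$, for all $|\alpha|<\beta_w$. By Taylor's theorem, each record leaves a bounded number of choices for the next, and the records determine $f_w$ on $\Gamma$ to within $C\epsilon$. The log-number of possible records is at most $C\epsilon^{-t_w/\beta_w}$.

Now process $\mathcal B$ in topological order. Suppose that $\Theta'$ has been partitioned so that, on each piece, every parent of $w$ has $L^2$ diameter $O(\epsilon)$. Choose a representative of each piece, and subdivide the piece according to the records of $f_w$ on that representative's set $\Gamma$. Replacing the parent states by those of the representative changes $F_w$ by $O(\epsilon)$ in $L^2$, because the modules are uniformly Lipschitz. So $F_w$ has diameter $O(\epsilon)$ on each new piece. Continuing until $v$ proves the lemma. ∎

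### D.3 Upper bound in Theorem 3

We construct estimators, each taking finitely many values, that satisfy
$$\sup_{\theta\in\Theta}\mathbb P_\theta\big(\|\hat F_v-F_v\|_2>M\varepsilon_v\big)\le C\exp(-n_v^c),\qquad c=\min_w\frac{t_w}{2\beta_w+t_w}.\tag{12}$$
Proceed in decreasing order of sample size. The constants increase at most $|\mathcal U|$ times, so they do not depend on the allocation. If $n_v=0$, take $\hat F_v=0$.

Otherwise, let
$$\Theta'=\{\theta:\|F_s-\hat F_s\|_2\le M\varepsilon_s\text{ for all }s\in\mathcal S\}.$$
This set is independent of the data at $v$. By (11) and the induction hypothesis, it contains the truth except with probability $C\exp(-n_v^c)$.

By (11) and Lemma 5, the corresponding functions $F_v$ have a $C\varepsilon_v$-net of log-cardinality at most
$$C\sum_{w\in\mathcal B}\varepsilon_v^{-t_w/\beta_w}\le C'n_v\varepsilon_v^2 .$$
Let $\hat F_v$ minimise the sum of squared residuals at $v$ over this net, or be zero if $\Theta'$ is empty.

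The functions in the net are bounded by one. If the truth lies in $\Theta'$, Bernstein's inequality and a union bound show that the error exceeds a large multiple of $\varepsilon_v$ with probability at most $e^{-2n_v\varepsilon_v^2}\le\exp(-n_v^c)$. This proves (12).

Since the loss is bounded and $\exp(-n_v^c)\le C\varepsilon_v^2$, the risk bound follows. ∎

### D.4 Proof of Theorem 4

We use Ky Fan's inequality [7]. Let $\mathcal P$ be a nonempty compact convex subset of a Hausdorff topological vector space. If $\Psi:\mathcal P\times\mathcal P\to\mathbb R$ is concave in its first argument and lower semicontinuous in its second, then some $\Pi\in\mathcal P$ satisfies
$$\sup_\mu\Psi(\mu,\Pi)\le\sup_\mu\Psi(\mu,\mu).$$

The space $\Theta$ is compact in the supremum norm. Take $\mathcal P$ to be its probability measures with the weak topology. For an allocation $\mathbf n$ and a node $v$, define
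$$L_{\mathbf n,v}(\theta^0,\Pi)=\mathbb E_{\theta^0}\,\Pi\big(\|F_v-F_v^0\|_2>2M\varepsilon_v\ \big|\ \mathcal D\big).$$
For fixed data, the likelihood is positive and continuous on $\Theta$, and the event is open. By the portmanteau theorem and Fatou's lemma, $L_{\mathbf n,v}$ is lower semicontinuous in $\Pi$. So is its integral over $\theta^0$ against any fixed $\mu\in\mathcal P$.

Draw $\theta^0$ from $\Pi$, draw the data given $\theta^0$, and draw $\theta$ from the posterior. Then $(\theta,\mathcal D)$ and $(\theta^0,\mathcal D)$ have the same law. The triangle inequality through $\hat F_v$, together with (12), gives
$$\int L_{\mathbf n,v}(\theta^0,\Pi)\,\Pi(d\theta^0)\le2C\exp(-n_v^c)\qquad\text{for every }\Pi.\tag{13}$$

Write $N(\mathbf n)=\max_wn_w$, and for each integer $J$ set
$$\Psi_J(\mu,\Pi)=\sum_{\mathbf n:\,N(\mathbf n)\le J}\ \sum_{v\in\mathcal U}\frac{\exp(n_v^c)}{(1+N(\mathbf n))^{|\mathcal U|+1}}\int L_{\mathbf n,v}(\theta^0,\Pi)\,\mu(d\theta^0).$$
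This is affine in $\mu$ and lower semicontinuous in $\Pi$. The weights $(1+N(\mathbf n))^{-|\mathcal U|-1}$ are summable over all allocations. Hence (13) gives $\Psi_J(\mu,\mu)\le C^\star$ for all $\mu$, with $C^\star$ independent of $J$.

By Fan's inequality, the sets $\{\Pi:\sup_\mu\Psi_J(\mu,\Pi)\le C^\star\}$ are nonempty. They are compact and decrease with $J$, so some $\Pi^\star$ belongs to all of them. Take $\mu$ to be the point mass at $\theta^0$ and keep a single term of the sum. This gives
$$L_{\mathbf n,v}(\theta^0,\Pi^\star)\le C^\star(1+N)^{|\mathcal U|+1}\exp(-n_v^c)$$
for every $\theta^0$, $\mathbf n$ and $v$. ∎
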